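\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Op}{O_{\prec}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tb}{\tilde b}

\title{Singular Value Decay and the Trainable Capacity of Deep Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We prove that skip connections speed up the training of nonlinear deep networks by an exponential factor, and we locate the sample size at which the gap opens.
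We study randomly initialized networks of width $d$ and depth $L\le d^{0.99}$ with centered ReLU, leaky-ReLU or absolute value activations.
A skip strength $\rho$ interpolates between a plain network ($\rho=0$) and a ResNet ($\rho^2=1-1/L$).
For $n$ random inputs, with $n$ up to the number of weights divided by a power of $\log d$, we show that the logarithm of the condition number of the full training problem is $1+(1-\rho^2)n/d^2$, up to logarithmic factors and terms.
We then pass from this local statement to the actual nonconvex loss.
With a polynomially large output scale, gradient descent on a ResNet fits nearly $Ld^2$ arbitrary labels in polynomially many steps.
On a plain network, whatever its depth and for any output scale $\alpha\ge1$, gradient descent with stable steps cannot even halve the error on $d^2\log^3d$ random labels in polynomially many steps, and its rate of convergence is at most $\exp(-cn/d^2)$.
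In between, the number of labels that can be fitted in polynomial time is $d^2/(1-\rho^2)$ up to logarithmic factors.
This confirms, in the present model, the conjecture of He, Zhang, Ren and Sun that deep plain networks have exponentially low convergence rates.

\medskip\noindent
{\bf Keywords}\ \ Deep Learning, Skip Connections, Singular Values, Gradient Descent, Lower Bounds
\end{abstract}

\section{Introduction}
\label{sec:intro}

Adding layers to a deep network (DN) adds parameters, and so it ought to make a training set easier to fit.
For plain networks, experiments show the opposite.
He, Zhang, Ren and Sun \cite{He} observed that deeper plain networks end with larger training error, even when normalization keeps signals and gradients from vanishing.
They removed the problem with skip connections, which gave the residual network (ResNet), and they conjectured that deep plain networks have ``exponentially low convergence rates.''
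Visualizations of the two loss landscapes point the same way \cite{Li}.

Riedi, Balestriero and Baraniuk \cite{RBB} proposed to explain the difference through singular values.
They insert a skip strength $\rho$ into a piecewise-affine DN and follow the eccentricity of the local quadratic loss as $\rho$ varies.
For one trained layer followed by one skip connection they bound the relevant condition number, and for the absolute value activation they show that the skip connection lowers it.
Two questions behind that work are left open.
How does the condition number of the {\em entire} training problem, with all layers and all data, depend on $\rho$?
And does gradient descent really need more steps without skip connections?
In this paper we answer both.

Let $\phi(t)=\max(t,\eta t)$ with $-1\le\eta<1$, which covers ReLU, leaky-ReLU and the absolute value.
An input $z_1=x\in\R^d$ of unit length passes through $L$ blocks
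\begin{equation}\label{eq:layer}
 z_{k+1}=\rho_kz_k+\frac{\beta_k}{\sigma d}\,V_k\,\Pi\,\phi(W_kz_k),
 \qquad \rho_k^2+\beta_k^2=1,\qquad \rho_k,\beta_k\ge0,
\end{equation}
and the output is $f_\theta(x)=\ip{a}{z_{L+1}}$.
Here $\Pi=\Id-\mathbf 1\mathbf 1^T/d$ subtracts the mean of the activations, and $\sigma^2$ is the variance of $\phi$ at a standard Gaussian argument.
This centering and scaling is the substitute for batch normalization used in normalizer-free networks \cite{Brock}, and it keeps the network piecewise linear.
The trained parameter $\theta=(W_k,V_k)_{k\le L}$ consists of $2L$ matrices of size $d\times d$.
The entries of its initial value $\theta_0$ and of the fixed vector $a$ are independent standard Gaussians.

We mostly take $\rho_k=\rho$ and $\beta_k=\beta$ constant.
The {\em plain network} has $\rho=0$.
Since the blocks are positively homogeneous, the choice $\beta^2=1/L$ is, up to the scale of the output, a ResNet with identity skip connections and branches of size about $1/\sqrt L$ \cite{Hayou}.
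The schedule $\beta_k^2=1/k$ is the one that normalization induces in a ResNet with unscaled branches \cite{DeSmith}.
We call these two networks the {\em ResNets}.

Given training data $(x_i,y_i)$, $i=1,\dots,n$, and an output scale $\alpha\geq 1$, we minimize
\begin{equation}\label{eq:loss}
 \Loss(\theta)=\frac1{2n}\|\widehat y(\theta)-y\|^2,
 \qquad
 \widehat y_i(\theta)=\alpha\big(f_\theta(x_i)-f_{\theta_0}(x_i)\big).
\end{equation}
We say that $\theta$ {\em has error $\varepsilon$} if $\Loss(\theta)\le\varepsilon^2/2$.
Let $J(\theta)$ be the $n\times 2Ld^2$ matrix with rows $\nabla_\theta f_\theta(x_i)$, and let $J=J(\theta_0)$.
The Gauss--Newton quadratic model of the loss has the matrix $\alpha^2J^TJ/n$.
Its shape is given by the singular values $s_1\ge\dots\ge s_n$ of $J$, its eccentricity by $\kappa=s_1/s_n$, and its largest curvature by $\lambda_{\max}=\alpha^2s_1^2/n$.

Our findings are governed by the single number
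\begin{equation}\label{eq:tau}
 \tau=(1-\rho^2)\,\frac{n}{d^2}.
\end{equation}
First, for uniformly distributed inputs and $n\le Ld^2/(\log d)^C$, we prove that with high probability
\begin{equation}\label{eq:law}
 d^{-2}\,e^{c\tau}\ \le\ \kappa\ \le\ d^{2}\,e^{\tau(\log d)^C}.
\end{equation}
The same law holds for every ratio $s_1/s_j$, with $j$ in place of $n$ (Corollary~\ref{cor:law}).
Second, for large $\alpha$, gradient descent with step size $1/\lambda_{\max}$ reaches error $\varepsilon$ in $O(\kappa^2\log(1/\varepsilon))$ steps (Theorem~\ref{thm:gd}).
For the ResNets both $\kappa$ and $\alpha$ are polynomial in $d$, so that nearly one label per weight is fitted in polynomial time.
Third, let $\tau\ge(\log d)^3$ and let the labels be random.
Then, for any $\alpha\geq1$ and any $\varepsilon$ between $e^{-c^2\tau}$ and $1/2$, {\em no parameter vector at all} with error $\varepsilon$ lies within
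\begin{equation}\label{eq:dist}
 \exp\Big(c\sqrt{\tau\log(1/\varepsilon)}\Big)
\end{equation}
stable step lengths of $\theta_0$ (Theorem~\ref{thm:far}).
This is a statement about the true loss, across all of its activation regions.
Together these results show that gradient descent can put about $1/(1-\rho^2)$ layers to use in polynomial time: all the layers of a ResNet, but only polylogarithmically many layers of a plain network (Theorem~\ref{thm:capacity}).
On one and the same data set, a ResNet needs polynomially many steps to reach an accuracy for which the plain network of equal size needs $\exp(cL/(\log d)^C)$ steps (Theorem~\ref{thm:separation}).

To our knowledge, this is the first such separation in training loss for nonlinear networks.
Lower bounds were known for linear networks \cite{Shamir,Hu}.
The recent comparison of skip layouts in \cite{ANCRe} is also for linear networks and leaves the nonlinear case open, and the conditioning estimates of \cite{Zhao} cover linear networks and one hidden layer.
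Convergence theorems for nonlinear networks whose width exceeds $n$ apply with or without skip connections \cite{Du,AllenZhu,Tsipory}.
At infinite width, depth even {\em improves} the conditioning of normalized plain networks \cite{Agarwal,Xiao}.
The law \eqref{eq:law} explains why these works see no gap: it opens only when $n$ exceeds the number of weights in one layer.
That is also where the strongest lower bounds on $s_n$ stop.
They treat two-layer networks \cite{MZ}, or a fixed number of layers with smooth activations \cite{BAM}, and they count the weights between two consecutive layers.
Our bound counts the weights of all layers.

The mechanism at work is not new.
The exponential growth of gradients in random networks was computed in mean-field theory \cite{Schoenholz,Yang}.
Philipp, Song and Carbonell \cite{Philipp} argued that it forces small updates and thereby limits an ``effective depth,'' and they proved a conditional result to that effect.
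Our contribution is to turn this picture into two-sided bounds at finite width, and into a bound on the loss itself.
Among our tools, the use of Hermite polynomials to isolate one sample goes back to \cite{Bubeck,MZ}, and the sign symmetry in Lemma~\ref{lem:forward} is used in \cite{HaninNica}.
Lemma~\ref{lem:ghost} combines ridge leverage scores \cite{Alaoui} with random restriction in the spirit of \cite{Tropp08}.
The proof of Theorem~\ref{thm:gd} is the lazy training argument of \cite{COB}.

Three limits of the results should be stated at the outset.
The convergence theorem needs a large output scale, so it says nothing about feature learning; the lower bound does not need one.
The step counts concern stable steps measured in the Euclidean norm (Definition~\ref{def:stable}), and they do not cover step sizes that differ exponentially between layers.
Finally, we analyze the dense, centered blocks \eqref{eq:layer}, and not convolutions, batch statistics or uncentered activations.

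Section~\ref{sec:background} fixes notation and recalls classical estimates.
Section~\ref{sec:signals} follows one input, and a pair of inputs, forward and backward through the network.
Section~\ref{sec:singular} determines the singular values of $J$.
Section~\ref{sec:regions} studies perturbations inside one activation region and across all regions.
Section~\ref{sec:training} contains the results on training, and Section~\ref{sec:conclusions} concludes.

\section{Background}
\label{sec:background}

\subsection{Notation}

{\bf Standing assumptions.}
The slope $\eta$ is fixed, $d$ is large, and
\begin{equation}\label{eq:standing}
 L\le d^{0.99},\qquad n\le Ld^2,\qquad 1/L\le\beta_k^2\le1 .
\end{equation}
All inputs are unit vectors, and the data are independent of $(\theta_0,a)$.
The positive constants $c,C$ depend only on $\eta$ and may change from line to line.
We write $\|\cdot\|$ for the Euclidean norm of vectors, including parameter vectors, and for the operator norm of matrices.
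The Frobenius norm is $\|\cdot\|_F$.

\medskip\noindent
{\bf Gains.}
Let $g$ be a standard Gaussian variable. We have $\sigma^2=\frac{1+\eta^2}{2}-\frac{(1-\eta)^2}{2\pi}$, and therefore
\[
 \chi_0:=\frac{(\E\phi'(g))^2}{\sigma^2}=\frac{(1+\eta)^2}{4\sigma^2}
 \ <\ 1\ <\
 \chi:=\frac{\E\phi'(g)^2}{\sigma^2}=\frac{1+\eta^2}{2\sigma^2}.
\]
For ReLU, $\chi=\pi/(\pi-1)$. Set
\[
 \Lambda_k=\rho_k^2+\chi\beta_k^2=1+(\chi-1)\beta_k^2,
 \qquad G_k=(\Lambda_k\cdots\Lambda_L)^{1/2},\qquad G_{L+1}=1 .
\]
Then $c\beta_k^2\le\log\Lambda_k\le C\beta_k^2$, and
\begin{equation}\label{eq:gain}
 (\chi-1)\sum_{j\ge k}\beta_j^2G_{j+1}^2=G_k^2-1,\qquad G_1^2\ge\chi .
\end{equation}
Another telescoping sum shows that
\begin{equation}\label{eq:memory}
 \sum_k\beta_k^2\prod_{j<k}r_j\le\frac1{1-\chi_0}
 \qquad\text{whenever}\quad 0\le r_j\le1-(1-\chi_0)\beta_j^2 .
\end{equation}
The same holds on any interval of indices, and with the order of the indices reversed.

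\medskip\noindent
{\bf Overwhelming probability.}
An event holds {\em with overwhelming probability} (w.o.p.) if it fails with probability $O(d^{-D})$ for every $D$.
We write $X\prec Y$, or $X=\Op(Y)$, if $|X|\le(\log d)^CY$ w.o.p.
All such statements are uniform in the indices and inputs involved, so any polynomial number of them hold simultaneously.
Note that $X\prec\sqrt{L/d}$ implies $X=o(1)$ w.o.p.

Two inputs are {\em nearly orthogonal} if $|\ip{x}{x'}|\le(\log d)/\sqrt d$.
Independent uniform points on the sphere are nearly orthogonal w.o.p.

\subsection{Concentration}

\begin{prop}[Classical Estimates]\label{prop:classical}
\begin{itemize}
\item[(i)] {\rm (See \cite{Vershynin}.)} A standard Gaussian $d\times d$ matrix $V$ satisfies $\|V\|\le3\sqrt d$ w.o.p. For fixed $Y$,
\[
 \tr(VYV^T)=d\tr Y+\Op(\sqrt d\,\|Y\|_F).
\]
A sum of $d$ independent variables whose $p$-th moments are at most $(Cp)^{Cp}$ for all $p\geq1$ differs from its mean by $\Op(\sqrt d)$.
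\item[(ii)] {\rm (See \cite{Meckes}.)} Let $F$ be $1$-Lipschitz on $SO(m)$ for the Frobenius norm, with $m\ge3$. Under the Haar measure, $\Prob[|F-\E F|>t]\le2e^{-cmt^2}$.
\item[(iii)] {\rm (Matrix Chernoff bound \cite{Tropp12}.)} Let $X_i$ be independent positive semidefinite $N\times N$ matrices with $\|X_i\|\le\zeta$ and $\|\sum_i\E X_i\|\le\mu$. For $s\ge e\mu$,
\[
 \Prob\Big[\big\|{\textstyle\sum_i}X_i\big\|\ge s\Big]\le N(e\mu/s)^{s/\zeta}.
\]
\end{itemize}
\end{prop}

We use the bounds $\|W_k\|,\|V_k\|,\|a\|\le3\sqrt d$ without further comment.

\begin{lem}[Martingale Sums]\label{lem:mart}
Let $Y_1,\dots,Y_L$ be adapted to a filtration $(\F_k)$.
Assume that $Y_k\prec1$ and that $\E[Y_k^2|\F_{k-1}]\le d^C$ w.o.p.
Then, for deterministic $\mu_k$,
\[
 \sum_k\mu_k\big(Y_k-\E[Y_k|\F_{k-1}]\big)\prec\Big(\sum_k\mu_k^2\Big)^{1/2}.
\]
\end{lem}

\begin{proof}
Let $\bar Y_k=Y_k\mathbf 1\{|Y_k|\le(\log d)^C\}$, so that $\bar Y_k=Y_k$ w.o.p.
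Azuma's inequality gives the claim for the $\bar Y_k$.
By the Cauchy--Schwarz inequality, the two conditional means differ by at most $d^{C}\,\Prob[Y_k\ne\bar Y_k|\F_{k-1}]^{1/2}$ w.o.p.
By Markov's inequality, this is at most $1/d$ w.o.p.
\end{proof}

\section{Signal Propagation in a Random Deep Network}
\label{sec:signals}

\subsection{The local linear representation}

In this section and the next, all weights take their initial values.
Let $\F_k$ be generated by the first $k$ blocks.
For a fixed input $x$, the probability that some $z_k$ vanishes is at most $L2^{-d}$.
Outside this event, $g_k=W_kz_k/\|z_k\|$ is a standard Gaussian vector given $\F_{k-1}$.
(For definiteness, put $g_k=0$ if $z_k=0$, and $\phi'(0)=1$.)
Set
\[
 D_k=\diag(\phi'(g_k)),\qquad
 u_k=\frac{\Pi\phi(W_kz_k)}{\sigma\sqrt d},\qquad
 N_k=\frac{V_k\Pi D_kW_k}{\sigma d},\qquad
 A_k=\rho_k\Id+\beta_kN_k .
\]
Then $z_{k+1}=A_kz_k=\rho_kz_k+\beta_kV_ku_k/\sqrt d$.
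Let $M_{k,l}=A_{l-1}\cdots A_k$, with $M_{k,k}=\Id$, and define the backward vectors
\[
 b_k=M_{k,L+1}^Ta,\qquad \tb_k=\frac{b_k}{G_k\sqrt d}.
\]
The chain rule gives
\begin{equation}\label{eq:grad}
 \nabla_{W_k}f=\frac{\beta_k}{\sigma d}\,D_k\Pi V_k^Tb_{k+1}z_k^T,
 \qquad
 \nabla_{V_k}f=\frac{\beta_k}{\sigma d}\,b_{k+1}(\Pi D_kW_kz_k)^T .
\end{equation}
A prime marks the same objects for a second input $x'$. We write
\[
 q_k=\ip{z_k}{z_k'},\qquad c_k=\frac{q_k}{\|z_k\|\|z'_k\|},\qquad \omega_k=\ip{\tb_k}{\tb_k'} .
\]
Given $\F_{k-1}$, the pairs $(g_k[j],g_k'[j])$, $j=1,\dots,d$, are independent Gaussian pairs with correlation $c_k$.

\subsection{The forward pass}

\begin{lem}[Forward Pass]\label{lem:forward}
\begin{itemize}
\item[(i)] We have $\|z_k\|=1+o(1)$ and $\|u_k\|=1+o(1)$ w.o.p.
\item[(ii)] If $v$ is $\F_{k-1}$-measurable and $k\leq l$, then $\|M_{k,l}v\|\le2(G_k/G_l)\|v\|$ w.o.p.
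\item[(iii)] If $x$ and $x'$ are nearly orthogonal, then $q_k\prec d^{-1/2}$.
\end{itemize}
\end{lem}

\begin{proof}
Let $e$ be an $\F_{k-1}$-measurable unit vector and put $h=\Pi D_kW_ke/(\sigma\sqrt d)$. Then
\[
 X_k:=\|A_ke\|^2=\rho_k^2+2\rho_k\beta_k\ip{e}{V_kh}/\sqrt d+\beta_k^2\|V_kh\|^2/d .
\]
Given $\F_{k-1}$, the number $\sigma^2\|h\|^2$ is the empirical variance of $d$ independent copies of $Y=\phi'(\ip{w}{z_k})\ip{w}{e}$, where $w$ is a standard Gaussian vector.
Hence
\[
 \E[X_k|\F_{k-1}]=\rho_k^2+\beta_k^2(1-1/d)\Var(Y)/\sigma^2,
 \qquad X_k-\E[X_k|\F_{k-1}]\prec d^{-1/2}.
\]
By Lemma~\ref{lem:mart}, sums of these deviations with bounded deterministic weights are $\Op(\sqrt{L/d})$.

For (i), take $e=z_k/\|z_k\|$. Then $\Var Y=\sigma^2$, so $\log X_k=X_k-\E[X_k|\F_{k-1}]+\Op(1/d)$.
Summing over $k$ gives $\|z_k\|=1+o(1)$, and then $\|u_k\|=\|z_k\|\|h\|=1+o(1)$.

For (ii), the symmetry $w\mapsto-w$ shows that $\E Y^2=(1+\eta^2)/2$ for every $e$.
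Thus $\E[X_k|\F_{k-1}]\le\Lambda_k$ and
\[
 \log X_k\le\log\Lambda_k+\big(X_k-\E[X_k|\F_{k-1}]\big)/\Lambda_k .
\]
Apply this in each block $j\in[k,l)$, with $e$ the direction of $M_{k,j}v$ (any direction if this vector is zero), and sum.

For (iii), consider standard Gaussians $g,g'$ with correlation $r$.
The Hermite expansion of $\phi$ writes ${\rm Cov}(\phi(g),\phi(g'))/\sigma^2$ as a power series in $r$ without constant term.
Its coefficients are nonnegative and sum to $1$, and the linear one is $\chi_0$.
The series therefore differs from $\chi_0r$ by at most $r^2$.
It follows that $\ip{u_k}{u_k'}=\chi_0q_k+O(q_k^2)+\Op(d^{-1/2})$ and
\[
 q_{k+1}=(\rho_k^2+\chi_0\beta_k^2)\,q_k+\beta_kY_k/\sqrt d+\beta_k^2\big(O(q_k^2)+\Op(d^{-1/2})\big),
\]
where $Y_k=\rho_k(\ip{z_k}{V_ku_k'}+\ip{z_k'}{V_ku_k})\prec1$ has conditional mean zero.
Solving this recursion with \eqref{eq:memory} and Lemma~\ref{lem:mart}, we find that w.o.p.
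\[
 |q_l|\le(\log d)^Cd^{-1/2}+C\max_{k<l}q_k^2\qquad\text{for all } l .
\]
Induction on $l$ completes the proof.
\end{proof}

Since $a$ is Gaussian and independent of the blocks, (ii) yields
\begin{equation}\label{eq:iso}
 \ip{\tb_k}{v}\prec\|v\|/\sqrt d\qquad\text{for every $\F_{k-1}$-measurable } v .
\end{equation}
Applying \eqref{eq:iso} and (ii) to the coordinate vectors, we also obtain
\begin{equation}\label{eq:Mbound}
 \|\tb_k\|\prec1,\qquad \|M_{k,l}\|\le2\sqrt d\;G_k/G_l\quad\text{w.o.p.}
\end{equation}

\subsection{The backward pass}

The vector $b_{k+1}$ depends on block $k$ through $z_{k+1}$, so the two are not independent.
A rotation takes the place of independence.

Let $Q_j$ be the orthogonal projection onto $\{z_{j+1},z'_{j+1}\}^\perp$.
Let $O$ be a rotation of this subspace, extended by the identity on its complement.
The {\em rotation after block $j$} replaces $a$ by $Oa$, and $(W_l,V_l)$ by $(W_lO^T,OV_l)$ for all $l>j$.
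By induction on $l>j$, it acts for both inputs as
\[
 z_l\mapsto Oz_l,\qquad g_l\mapsto g_l,\qquad A_l\mapsto OA_lO^T,\qquad b_l\mapsto Ob_l .
\]
If $O$ is Haar distributed given all the weights, then the rotation preserves their joint law, because $Q_j$ is $\F_j$-measurable.
We call an $\F_k$-measurable matrix $B_k$ {\em equivariant} if every rotation after a block $j<k$ maps it to $OB_kO^T$.

\begin{lem}[Averaging over Layers]\label{lem:avg}
Let $x,x'$ be any inputs, possibly equal.
Let $B_1,\dots,B_L$ be equivariant, with $\|B_k\|\prec\mu_k$ for deterministic $\mu_k$. Then
\[
 \sum_k\Big(\ip{\tb'_{k+1}}{B_k\tb_{k+1}}-\frac{\tr B_k}{d}\,\omega_{k+1}\Big)
 \prec\Big(\frac1d\sum_k\mu_k^2\Big)^{1/2}.
\]
\end{lem}

\begin{proof}
Let
\[
 B_k^\circ=Q_kB_kQ_k-\frac{\tr(Q_kB_k)}{\tr Q_k}\,Q_k .
\]
The matrix $B_k-(\tr B_k/d)\Id-B_k^\circ$ is the sum of a bounded number of $\F_k$-measurable rank-one matrices of norm $O(\|B_k\|)$ and one matrix of norm $O(\|B_k\|/d)$.
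By \eqref{eq:iso} and \eqref{eq:Mbound}, the $k$-th summand equals $\ip{\tb'_{k+1}}{B_k^\circ\tb_{k+1}}+\Op(\mu_k/d)$.
Since $L\le d$, the errors add up to no more than the claimed bound.

Define $Z_k=\ip{\tb'_{k+1}}{B_k^\circ\tb_{k+1}}$ on the event that $\|B_k\|\le(\log d)^C\mu_k$ and $\|\tb_{k+1}\|,\|\tb'_{k+1}\|\le(\log d)^C$, and $Z_k=0$ otherwise.
This event holds w.o.p.
A Haar rotation after block $k$ leaves the event and all of $Z_{k+1},\dots,Z_L$ unchanged, and in $Z_k$ it replaces $B_k^\circ$ by $O^TB_k^\circ O$.
The Haar average of this matrix is a multiple of $Q_k$ with trace zero, so it vanishes. Hence
\[
 \E[Z_k\mid Z_{k+1},\dots,Z_L]=0 .
\]
The rotated value of $Z_k$ is a Lipschitz function of $O$ with constant $(\log d)^C\mu_k$.
Proposition~\ref{prop:classical}(ii) therefore gives $Z_k\prec\mu_k/\sqrt d$.
Now apply Lemma~\ref{lem:mart} with the layers in reverse order.
\end{proof}

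\begin{lem}[Backward Pass]\label{lem:backward}
\begin{itemize}
\item[(i)] We have $\|\tb_k\|=1+o(1)$ w.o.p.
\item[(ii)] If $x$ and $x'$ are nearly orthogonal, then $\omega_k=\bar\omega_k+\Op(d^{-1/2})$ with deterministic $\bar\omega_k\in[0,1]$.
\end{itemize}
\end{lem}

\begin{proof}
Put $\lambda_k=\tr(A_k'A_k^T)/(d\Lambda_k)$ and $E_k=\omega_k-\lambda_k\omega_{k+1}$.
Since $\tb_k=\Lambda_k^{-1/2}A_k^T\tb_{k+1}$, the number $E_k$ is the summand in Lemma~\ref{lem:avg} for the equivariant matrix
\[
 B_k=(A_k'A_k^T-\rho_k^2\Id)/\Lambda_k,\qquad \|B_k\|\prec\beta_k .
\]

We first compute $\lambda_k$.
Given $\F_{k-1}$ and $W_k$, the traces of $N_k$ and $N_k'$ are centered Gaussians whose variance is $O(1)$ w.o.p.
The matrix $Y=\Pi D_k'W_kW_k^TD_k\Pi$ has norm at most $9d$, and deleting the two factors $\Pi$ changes its trace by $O(d)$.
The rows of $W_k$ have squared length $d+\Op(\sqrt d)$.
Hence, by Proposition~\ref{prop:classical}(i),
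\[
 \frac{\tr(N_k'N_k^T)}{d}=\frac{\tr(V_kYV_k^T)}{\sigma^2d^3}
 =\frac1{\sigma^2d}\sum_j\phi'(g_k[j])\,\phi'(g_k'[j])+\Op(d^{-1/2}).
\]
The conditional mean of the first term on the right is $\chi$ if $x=x'$, and it is $\chi_0+O(|c_k|)$ in general.
Using Lemma~\ref{lem:forward}(iii) and $\beta_k/d\le\beta_k^2/\sqrt d$, we obtain
\begin{equation}\label{eq:lambda}
 \lambda_k=\bar\lambda_k+\Op(\beta_k^2/\sqrt d),
\end{equation}
with $\bar\lambda_k=1$ if $x=x'$, and $\bar\lambda_k=(\rho_k^2+\chi_0\beta_k^2)/\Lambda_k$ for nearly orthogonal inputs.

(i) Let $x=x'$.
The symmetry $w\mapsto-w$ gives $\E[\|D_kW_k\|_F^2|\F_{k-1}]=\chi\sigma^2d^2$, and the factor $\Pi$ lowers this by $O(d)$.
So $\E[\lambda_k|\F_{k-1}]=1+O(1/d)$.
As in Lemma~\ref{lem:forward}(i), it follows that $P_k=\lambda_1\cdots\lambda_{k-1}$ equals $1+o(1)$ w.o.p.
The $P_k$ are invariant under all rotations, so $P_kB_k$ is equivariant.
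Lemma~\ref{lem:avg} gives
\[
 P_j\omega_j-P_{L+1}\omega_{L+1}=\sum_{k\ge j}P_kE_k\prec\sqrt{L/d}.
\]
The claim follows because $\omega_{L+1}=\|a\|^2/d=1+\Op(d^{-1/2})$.

(ii) By \eqref{eq:lambda} we have $\omega_k=\bar\lambda_k\omega_{k+1}+E_k+\Op(\beta_k^2/\sqrt d)$.
Fix $j$ and put $w_k=\bar\lambda_j\cdots\bar\lambda_{k-1}\in[0,1]$. Then
\[
 \omega_j=w_{L+1}\omega_{L+1}+\sum_{k\ge j}w_kE_k+\Op\Big(d^{-1/2}\sum_{k\ge j}w_k\beta_k^2\Big).
\]
By \eqref{eq:memory} and Lemma~\ref{lem:avg}, the last two terms are $\Op(d^{-1/2})$. Take $\bar\omega_j=w_{L+1}$.
\end{proof}

Inserting (i) into \eqref{eq:grad} gives $\|\nabla_{V_k}f\|_F=(1+o(1))\beta_kG_{k+1}$ and $\|\nabla_{W_k}f\|_F\le C\beta_kG_{k+1}$.
Let $\nabla_{\ge k}$ denote the gradient with respect to the blocks $k,\dots,L$.
By \eqref{eq:gain}, w.o.p.
\begin{equation}\label{eq:rows}
 \|\nabla f(x)\|\ge cG_1,\qquad \|\nabla_{\ge k}f(x)\|\le CG_k,
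 \qquad\text{and hence}\qquad cG_1\le s_1\le C\sqrt n\,G_1 .
\end{equation}

\section{Singular Values of the Full Loss Landscape Between a Plain Network and a ResNet}
\label{sec:singular}

Upper bounds on the singular values follow quickly from \eqref{eq:rows}.
The lower bounds are harder.
When $n>2d^2$, the Gram matrix contributed by any single block is singular, so we must show that different blocks act in different directions.
We first construct, for each sample, a change of the weights that moves its output and barely moves the others.
We then show that such approximate solutions imply exact ones.

\subsection{Isolating one sample}

Fix $m\le L$. Let $H(t)=3t-t^3$ and $H_k=\diag(H(g_k))$. Define two vectors in $\R^{md^2}$ by
\[
 \psi(x)=\frac1{\sqrt{md}}\Big(D_k\Pi V_k^T\tb_{k+1}z_k^T\Big)_{k\le m},
 \qquad
 \xi(x)=\frac1{\sqrt{md}}\Big(H_kV_k^T\tb_{k+1}z_k^T\Big)_{k\le m}.
\]
The first is a part of the gradient with the layers brought to a common scale:
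\begin{equation}\label{eq:balanced}
 \nabla_{W_k}f(x)=\frac{\sqrt m\,\beta_kG_{k+1}}{\sigma}\,\psi_k(x).
\end{equation}
Let $\nu=\E[\phi'(g)H(g)]=(1-\eta)/\sqrt{2\pi}>0$.

\begin{lem}[Approximate Dual Basis]\label{lem:dual}
We have $\|\xi(x)\|\prec1$, and $\ip{\psi(x)}{\xi(x)}=\nu+o(1)$ w.o.p.
For nearly orthogonal inputs,
\[
 \ip{\psi(x')}{\xi(x)}\prec\frac1{d\sqrt m}.
\]
\end{lem}

\begin{proof}
The first bound follows from $\|H_k\|\prec1$. For any two inputs,
\[
 \ip{\psi(x')}{\xi(x)}=\frac1m\sum_{k\le m}\ip{\tb'_{k+1}}{S_k\tb_{k+1}},
 \qquad S_k=\frac{q_k}{d}\,V_k\Pi D_k'H_kV_k^T .
\]
The matrix $S_k$ is equivariant and $\|S_k\|\prec|q_k|$. By Proposition~\ref{prop:classical}(i),
\[
 \tr S_k=q_k\big(U_k+\Op(1)\big),\qquad U_k=\sum_j\phi'(g_k'[j])\,H(g_k[j]).
\]
Since $-H$ is the third Hermite polynomial, we have $\E[H(g)|g']=r^3H(g')$ for Gaussians with correlation $r$.
Thus $\E[U_k|\F_{k-1}]=d\nu c_k^3$, and $U_k$ differs from this value by $\Op(\sqrt d)$.

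If $x=x'$, then $\tr S_k/d=\nu+o(1)$ and $\omega_{k+1}=1+o(1)$. Lemma~\ref{lem:avg} with $\mu_k=1$ gives the second claim.

For nearly orthogonal inputs we may take $\mu_k=d^{-1/2}$, and we obtain
\[
 \ip{\psi(x')}{\xi(x)}=\frac1{md}\sum_{k\le m}\omega_{k+1}\tr S_k+\Op\Big(\frac1{d\sqrt m}\Big).
\]
In this case $q_kU_k\prec1$ and $\E[q_kU_k|\F_{k-1}]\prec1/d$.
Lemma~\ref{lem:backward}(ii) lets us replace $\omega_{k+1}$ by a deterministic weight, after which Lemma~\ref{lem:mart} applies:
\[
 \sum_{k\le m}\omega_{k+1}\tr S_k=\sum_{k\le m}\bar\omega_{k+1}\,q_kU_k+\Op(m/\sqrt d)\prec\sqrt m .
\]
In the last step we used $m\le d$.
\end{proof}

The factor $1/\sqrt m$ is the contribution of depth.
It comes from two martingales that run through the layers in opposite directions.

\subsection{From approximate to exact interpolation}

\begin{lem}[Random Restriction]\label{lem:ghost}
Let $\Psi$ be a matrix with $N=20j$ rows, and let $t,\zeta>0$.
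Assume that for each coordinate vector $e_i\in\R^N$ there is a vector $\xi_i$ with
\[
 \|\Psi\xi_i-e_i\|^2+t\|\xi_i\|^2\le\zeta .
\]
Divide the rows into $j$ groups of $20$, and choose one row from each group, uniformly and independently.
With probability at least $1-Ne^{-1/(2\zeta)}$, all eigenvalues of the Gram matrix of the chosen rows are at least $t/2$.
\end{lem}

\begin{proof}
Let $\Gamma=t(\Psi\Psi^T+t\,\Id)^{-1}$.
Then $0\preceq\Gamma\preceq\Id$ and $\Psi\Psi^T\succeq t(\Id-\Gamma)$.
The minimum of $\|\Psi\xi-e_i\|^2+t\|\xi\|^2$ over $\xi$ equals $\Gamma[i,i]$.
Hence the columns $v_i$ of $\Gamma^{1/2}$ satisfy $\|v_i\|^2\le\zeta$.

Let $I$ be the set of chosen rows.
The principal submatrix of $\Gamma$ on $I$ has the same norm as $\sum_{i\in I}v_iv_i^T$.
This is a sum of $j$ independent matrices, and its mean is $\Gamma/20$.
By Proposition~\ref{prop:classical}(iii), its norm reaches $1/2$ with probability at most $N(e/10)^{1/(2\zeta)}\le Ne^{-1/(2\zeta)}$.
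\end{proof}

\subsection{The condition number}

\begin{thm}[Singular Values]\label{thm:sv}
Let the inputs be independent and uniform on the sphere.
There is a constant $C_0$ such that w.o.p., for all $j\le n$ and $k,m\le L$,
\begin{align}
 s_j&\le C\sqrt n\,G_k &&\text{if } j>2(k-1)d^2,\label{eq:svup}\\
 s_j&\ge(\log d)^{-C}\sqrt m\,\min_{l\le m}\beta_lG_{l+1} &&\text{if } j\le md^2/(\log d)^{C_0}.\label{eq:svlow}
\end{align}
\end{thm}

\begin{proof}
The first $k-1$ blocks account for $2(k-1)d^2$ columns of $J$.
By \eqref{eq:rows}, the remaining columns form a matrix of norm at most $C\sqrt nG_k$.
Interlacing under the deletion of columns gives \eqref{eq:svup}.

For \eqref{eq:svlow}, draw $N=20j$ independent uniform inputs $\bar x_i$.
Let $\Psi$ have the rows $\psi(\bar x_i)$, and let $\xi_i=\xi(\bar x_i)/\ip{\psi(\bar x_i)}{\xi(\bar x_i)}$.
By Lemma~\ref{lem:dual},
\[
 \|\Psi\xi_i-e_i\|^2\prec\frac{j}{md^2},\qquad \|\xi_i\|^2\prec1 .
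\]
For large $C_0$, the hypothesis of Lemma~\ref{lem:ghost} therefore holds w.o.p.\ with $\zeta=(\log d)^{-2}$ and $t=(\log d)^{-C}$.
The chosen inputs are independent, uniform and independent of the weights, exactly like $x_1,\dots,x_j$.
Hence the Gram matrix of $\psi(x_1),\dots,\psi(x_j)$ is at least $(t/2)\Id$ w.o.p.
By \eqref{eq:balanced}, the Gram matrix of the first $j$ rows of $J$ dominates it times $m\min_{l\le m}(\beta_lG_{l+1}/\sigma)^2$.
Adding the other rows can only increase $s_j$.
\end{proof}

The proof uses only that the inputs are independent, identically distributed and nearly orthogonal w.o.p.

\begin{cor}[Condition Number]\label{cor:law}
In the setting of Theorem~\ref{thm:sv}, let $n\le Ld^2/(\log d)^{C_0}$. The following hold w.o.p.
\begin{itemize}
\item[(i)] For constant $\rho$ and all $j\le n$, with $\tau_j=(1-\rho^2)j/d^2$,
\[
 d^{-2}e^{c\tau_j}\ \le\ s_1/s_j\ \le\ d^2e^{\tau_j(\log d)^C}.
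\]
\item[(ii)] If $\beta_k^2=1/L$, then $\kappa^2\le n(\log d)^C$. If $\beta_k^2=1/k$, then $\kappa^2\le nL^{\chi-1}(\log d)^C$.
\end{itemize}
\end{cor}

\begin{proof}
(i) Write $\Lambda=\Lambda_k$. Take $k=\lceil j/(2d^2)\rceil$ in \eqref{eq:svup} and $m=\lceil j(\log d)^{C_0}/d^2\rceil$ in \eqref{eq:svlow}.
With \eqref{eq:rows} and $\beta^2\geq 1/L$ we obtain
\[
 c\,n^{-1/2}\Lambda^{(k-1)/2}\ \le\ s_1/s_j\ \le\ (\log d)^C\sqrt{nL}\;\Lambda^{m/2}.
\]
Now use $\sqrt{nL}\le d^{1.99}$ and $c\beta^2\le\log\Lambda\le C\beta^2$.

(ii) With $m=L$ in \eqref{eq:svlow} we get $s_n\ge(\log d)^{-C}$, while $G_1^2\le\exp((\chi-1)\sum_k\beta_k^2)$.
\end{proof}

\section{Perturbations Within and Across Activation Regions}
\label{sec:regions}

The matrix $J$ describes the loss only near $\theta_0$.
To study training we need two further estimates.
The first has the sharp growth rate, but it holds only in those blocks whose activation patterns do not change.
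The second is cruder and holds across all activation regions.
We write $z_k(\theta)$ for the features at the parameter $\theta$, and $\theta^{(k)}=(W_k,V_k)$ for its $k$-th block.

\begin{lem}[One Region]\label{lem:frozen}
For arbitrary inputs $x_1,\dots,x_n$, the following holds with probability $1-O(1/d)$.
Let $l\le L+1$ and $\delta G_1/G_l\le d^{-10}$.
Then, for every training input and all $\theta,\theta'$ within distance $\delta$ of $\theta_0$, we have $\|z_l(\theta)\|\le2$ and
\begin{equation}\label{eq:lip}
 \|z_l(\theta)-z_l(\theta')\|\le C\sum_{k<l}\frac{G_k}{G_l}\,\|\theta^{(k)}-\theta'^{(k)}\| .
\end{equation}
If $l=L+1$, then $\widehat y$ is smooth on this ball and $\|J(\theta)-J\|\le d^5G_1\delta$.
\end{lem}

\begin{proof}
There are $nLd\le d^5$ pre-activations at $\theta_0$.
Each is conditionally Gaussian, with variance $1+o(1)$ w.o.p.
So with probability $1-O(1/d)$ all of them exceed $d^{-6}$ in absolute value.
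We also assume Lemma~\ref{lem:forward}(i) and \eqref{eq:Mbound} for all training inputs.

Fix an input. Let $\bar A_k(\theta)$ be the matrix $A_k$ formed with the weights $\theta$ and the {\em initial} pattern $D_k$.
Let $\bar M_{k,j}(\theta)$ be the corresponding products, and let $\bar z_j(\theta)=\bar M_{1,j}(\theta)x$. On the ball,
\[
 \|\bar A_k(\theta)-\bar A_k(\theta')\|\le C\|\theta^{(k)}-\theta'^{(k)}\|/\sqrt d .
\]
Expand $\bar M_{k,j}(\theta)$ in the differences $\bar A_i(\theta)-A_i$.
By \eqref{eq:Mbound}, a term with $r$ differences has norm at most $2\sqrt d\,(C\delta)^rG_k/G_j$.
There are at most $\binom Lr$ such terms, so
\begin{equation}\label{eq:Mpert}
 \|\bar M_{k,j}(\theta)-M_{k,j}\|\le Cd^{3/2}\delta\,G_k/G_j,
 \qquad \|\bar M_{k,j}(\theta)\|\le3\sqrt d\,G_k/G_j .
\end{equation}
For $j\le l$ this gives $\|\bar z_j(\theta)-z_j\|\le Cd^{-8.5}$.
The pre-activations computed from $\bar z_j(\theta)$ thus differ from the initial ones by at most $Cd^{-8}$, and they keep their signs.
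By induction, $z_j(\theta)=\bar z_j(\theta)$ for $j\le l$.
Now \eqref{eq:lip} follows from
\[
 z_l(\theta)-z_l(\theta')=\sum_{k<l}\bar M_{k+1,l}(\theta)\big(\bar A_k(\theta)-\bar A_k(\theta')\big)z_k(\theta').
\]

Let $l=L+1$. By \eqref{eq:Mpert}, the vector $b_{k+1}$ has norm at most $CdG_{k+1}$ and changes by at most $Cd^2\delta G_{k+1}$, while $z_k$ changes by at most $Cd^{3/2}\delta G_1/G_k$.
Each of the $2nL\le2d^4$ matrices \eqref{eq:grad} therefore changes by at most $Cd^2\delta G_1$ in Frobenius norm.
\end{proof}

Let $\Phi_{k,l}:\R^d\to\R^d$ be the nonlinear map computed by the blocks $k,\dots,l-1$ at $\theta_0$.
Multiplying the Lipschitz constants of the blocks gives the bound $\exp(C\sum\beta_j)$, which is too large for our purpose when the $\beta_j$ are small.
The next lemma replaces $\beta_j$ by $\beta_j^2$.

\begin{lem}[All Regions]\label{lem:holder}
W.o.p., for all $k\le l$, all $r>0$ and all $z,z'$ of norm at most $r$,
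\[
 \|\Phi_{k,l}(z)-\Phi_{k,l}(z')\|\le e^{C(1+S)}\,r^{3/4}\|z-z'\|^{1/4},
 \qquad S=\sum_{k\le j<l}\beta_j^2 .
\]
\end{lem}

\begin{proof}
By homogeneity we may take $r=1$.
Let $\mathcal E_j$ be the event $\|W_j\|,\|V_j\|\le3\sqrt d$, and let $\mathcal E=\bigcap_j\mathcal E_j$.
Block $j$ multiplies the squared distance of two fixed points $z\neq z'$ by
\[
 X=\big\|\rho_je+\beta_jV_jh/\sqrt d\big\|^2,\qquad
 e=\frac{z-z'}{\|z-z'\|},\qquad h=\frac{\Pi(\phi(W_jz)-\phi(W_jz'))}{\sigma\sqrt d\,\|z-z'\|}.
\]
If $\|W_j\|\le3\sqrt d$, then $\|h\|\le3/\sigma$.
On $\mathcal E_j$ we thus have $X\le\exp(2\rho_j\beta_j\ip{e}{V_jh}/\sqrt d+C\beta_j^2)$.
Integrating over $V_j$ gives $\E[X^d\mathbf 1_{\mathcal E_j}]\le e^{C\beta_j^2d}$.
Since the blocks are independent,
\[
 \E\big[\|\Phi_{k,l}(z)-\Phi_{k,l}(z')\|^{2d}\mathbf 1_{\mathcal E}\big]\le e^{CSd}\|z-z'\|^{2d}.
\]

We conclude by Kolmogorov's chaining argument.
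Take nested maximal $2^{-i}$-separated subsets $\mathcal N_i$ of the unit ball, $i\ge0$.
A {\em link} at level $i$ is a pair of points of $\mathcal N_i$ at distance at most $4\cdot2^{-i}$.
Comparing volumes shows that there are at most $(3\cdot2^i)^d9^d$ links.
Put $A^2=864e^{CS}$.
By Markov's inequality, the probability that $\mathcal E$ holds and that $\Phi_{k,l}$ has an increment above $A2^{-i/4}$ on some link at some level $i$ is at most
\[
 \sum_{i\ge0}\big(432\,e^{CS}2^{-i/2}/A^2\big)^d\le2^{1-d}.
\]
Given $z\neq z'$, choose $i$ with $2^{-i}<\|z-z'\|\le2^{1-i}$.
The points of $\mathcal N_i$ nearest to $z$ and $z'$ form a link.
So do the successive nearest points to $z$, and to $z'$, at all finer levels.
Summing the increments gives the bound $CA2^{-i/4}$.
A union bound over $k$ and $l$ completes the proof.
\end{proof}

\section{The Skip Strength Determines How Many Layers Gradient Descent Can Use}
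\label{sec:training}

\subsection{Fast convergence}

\begin{thm}[Upper Bound]\label{thm:gd}
For arbitrary inputs, the following holds with probability $1-O(1/d)$.
Assume that $s_n>0$, $\|y\|^2\le2n$ and $\alpha\ge d^{12}\kappa^4$.
Then gradient descent with step size $1/\lambda_{\max}$ satisfies
\[
 \Loss(\theta_t)\le e^{-t/\kappa^2}\Loss(\theta_0)
 \qquad\text{and}\qquad \|\nabla\Loss(\theta_t)\|\le2\alpha s_1\|y\|/n
 \qquad\text{for all } t\ge0 .
\]
\end{thm}

\begin{proof}
Let $\delta=4\kappa^2\|y\|/(\alpha s_1)$.
By \eqref{eq:rows} we have $G_1\delta\le d^{-10}/\kappa^2$.
On the ball of radius $\delta$ around $\theta_0$, Lemma~\ref{lem:frozen} then gives $\|J(\theta)-J\|\le s_1/(6\kappa^2)$.

Let $r_t=\widehat y(\theta_t)-y$, so that $\theta_{t+1}-\theta_t=-J(\theta_t)^Tr_t/(\alpha s_1^2)$.
Suppose that $\theta_i$ lies in the ball and that $\|r_i\|\le(1-\frac1{2\kappa^2})^i\|y\|$ for all $i\le t$.
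The path up to $\theta_{t+1}$ then has length at most $\sum_{i\le t}2\|r_i\|/(\alpha s_1)\le\delta$.
Let $\bar J$ be the average of $J(\theta)$ over the last step. Then
\[
 r_{t+1}=\big(\Id-\bar JJ(\theta_t)^T/s_1^2\big)r_t,
 \qquad \|\bar JJ(\theta_t)^T-JJ^T\|\le\frac{s_1^2}{2\kappa^2}.
\]
Since $\|\Id-JJ^T/s_1^2\|=1-1/\kappa^2$, the induction continues.
The gradient bound follows from $\nabla\Loss(\theta_t)=\alpha J(\theta_t)^Tr_t/n$.
\end{proof}

\subsection{Slow convergence}

A large value of $\kappa$ does not by itself make training slow, because the iterates may leave the region in which $J$ is relevant.
We now show that there is nothing to be found in a much larger set.
The natural unit of length is $1/\|\nabla\Loss(\theta_0)\|$: a gradient step of this length already changes the linearized loss by about twice its initial value.

Let the labels be independent standard Gaussians, independent of the inputs.
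Then $\|y\|^2\le2n$ with probability $1-e^{-cn}$.
The component of $y$ along the top left singular vector of $J$ is a standard Gaussian.
Hence, with probability $1-O(1/d)$,
\begin{equation}\label{eq:g0}
 \|\nabla\Loss(\theta_0)\|=\frac{\alpha\|J^Ty\|}{n}\ge\frac{\alpha s_1}{nd}\ge\frac{c\,\alpha G_1}{nd}.
\end{equation}

\begin{thm}[Lower Bound]\label{thm:far}
There is a constant $c_0>0$ with the following property.
Let $\rho$ be constant, let the inputs be arbitrary, and let the labels be standard Gaussian.
Assume that $\tau\ge(\log d)^3$.
Fix any $\alpha\ge1$ and $\varepsilon\in[e^{-c_0^2\tau},1/2]$, and set
\[
 R=\exp\Big(c_0\sqrt{\tau\log(1/\varepsilon)}\Big).
\]
With probability $1-O(1/d)$, every $\theta$ with error $\varepsilon$ satisfies
\[
 \|\theta-\theta_0\|>\frac{R}{\|\nabla\Loss(\theta_0)\|}.
\]
\end{thm}

\begin{proof}
We show that, on the ball in question, the outputs are determined by the first few blocks, specified to a limited precision. We then count the possibilities.
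We will choose a large integer $K$ and afterwards a small $c_0$.
The constants $C$ depend on neither.

{\em (i) Scales.}
The assumptions give $1/\varepsilon\le R\le e^{c_0^2\tau}$, and $R$ exceeds every fixed power of $d$ when $d$ is large.
By \eqref{eq:g0}, it suffices to exclude the ball $\mathcal B$ around $\theta_0$ of radius
\[
 \delta=\frac{R^2}{\alpha G_1}.
\]
Write $\Lambda=\Lambda_k$ and let $j=\lceil2\log R/\log\Lambda\rceil$. Then
\[
 \Lambda^{j/2}\ge R,\qquad j\le\frac{C\log R}{\beta^2}\le\frac{Cc_0^2n}{d^2}\le Cc_0^2L .
\]
For small $c_0$ we thus have $(K+3)j\le L$.
It follows that $\delta\le R^{-K}$, and that $G_k\le R^{-K}G_1$ for $k>Kj$.

{\em (ii) A net for the first blocks.}
Consider the points of $\mathcal B$ that agree with $\theta_0$ in all blocks after the first $Kj$.
They form a ball of dimension $2d^2Kj$.
Choose an $R^{-K}\delta$-net $\mathcal N$ of this ball, independently of $y$, with
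\[
 \log|\mathcal N|\le2d^2Kj\log(3R^K)\le\frac{CK^2d^2(\log R)^2}{\beta^2}=CK^2c_0^2\,n\log(1/\varepsilon).
\]
For small $c_0$ this gives $|\mathcal N|\le\varepsilon^{-n/16}$.
Given $\theta\in\mathcal B$, let $\theta'\in\mathcal N$ approximate its first $Kj$ blocks to within $R^{-K}\delta$.
We claim that
\begin{equation}\label{eq:claim}
 |\widehat y_i(\theta)-\widehat y_i(\theta')|\le R^{-2}\le\varepsilon/10\qquad\text{for all } i .
\end{equation}

{\em (iii) The blocks whose patterns do not change.}
Put $l=L+1$ if $\alpha\ge R^3$, and $l=L+1-3j$ otherwise.
In both cases $\alpha G_l\ge R^3$. Hence $\delta G_1/G_l\le1/R$, and Lemma~\ref{lem:frozen} applies.
For every $k$ we have $G_k\|\theta^{(k)}-\theta'^{(k)}\|\le R^{-K}G_1\delta$: for $k\le Kj$ by the choice of $\theta'$, and for $k>Kj$ by step (i).
So \eqref{eq:lip} gives
\begin{equation}\label{eq:zl}
 \|z_l(\theta)-z_l(\theta')\|\le CL\,\frac{R^{2-K}}{\alpha G_l}\le\frac{R^{3-K}}{\alpha G_l}\le R^{-K}.
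\end{equation}
If $\alpha\ge R^3$, then the predictions differ by at most $\|a\|R^{3-K}\le R^{4-K}$, which proves \eqref{eq:claim} in this case.

{\em (iv) The last blocks.}
Let $\alpha<R^3$. The patterns of the last $3j$ blocks may change, so we use Lemma~\ref{lem:holder}.
For any interval of these blocks its constant is at most $E=e^{C(1+3j\beta^2)}\le R^C$.
For $\theta\in\mathcal B$ and $k\ge l$,
\[
 z_k(\theta)-\Phi_{l,k}(z_l(\theta))
 =\sum_{i=l}^{k-1}\Big(\Phi_{i+1,k}\big(z_{i+1}(\theta)\big)-\Phi_{i+1,k}\big(\Phi_{i,i+1}(z_i(\theta))\big)\Big).
\]
In the $i$-th term, the two arguments have norm at most $C\|z_i(\theta)\|$, and they differ by at most $C\delta\|z_i(\theta)\|$.
The term is therefore bounded by $CE\delta^{1/4}\|z_i(\theta)\|$.
If $\|z_i(\theta)\|\le3E$ for $l\le i<k$, then the sum is at most $CLE^2\delta^{1/4}\le R^{C-K/4}$, which is less than $1$ for large $K$.
Since $\|\Phi_{l,k}(z_l(\theta))\|\le2E$, we get $\|z_k(\theta)\|\le3E$ as well. By induction,
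\[
 \|z_{L+1}(\theta)-\Phi_{l,L+1}(z_l(\theta))\|\le R^{C-K/4},
\]
and the same holds for $\theta'$.
Applying Lemma~\ref{lem:holder} once more, to the points in \eqref{eq:zl}, we find
\[
 |\widehat y_i(\theta)-\widehat y_i(\theta')|\le\alpha\|a\|\big(2R^{C-K/4}+2ER^{-K/4}\big)\le R^{C-K/4}.
\]
This proves \eqref{eq:claim} for large $K$.

{\em (v) Counting.}
If some $\theta\in\mathcal B$ has error $\varepsilon$, then by \eqref{eq:claim} some $\theta'\in\mathcal N$ satisfies $\|\widehat y(\theta')-y\|\le1.1\,\varepsilon\sqrt n$.
The vectors $\widehat y(\theta')$ do not depend on $y$.
The density of $y$ is at most $(2\pi)^{-n/2}$, and a ball of radius $r\sqrt n$ has volume at most $(2\pi e)^{n/2}r^n$.
As $\varepsilon\le1/2$, each $\theta'$ succeeds with probability at most $(1.1\sqrt e\,\varepsilon)^n\le\varepsilon^{n/8}$.
The union bound over $\mathcal N$ gives $\varepsilon^{n/16}\le2^{-n/16}$, and $n\ge d^2$.
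\end{proof}

Subtracting the initial output in \eqref{eq:loss} plays no role in this proof. Any offset that is independent of the labels would do.

Theorem~\ref{thm:far} bounds the length of the path of every algorithm.
To count steps we must limit their size, and we allow either of the two usual ways to do so.

\begin{defi}[Stable Run]\label{def:stable}
Fix $D\ge3$. A run $\theta_{t+1}=\theta_t-\gamma_tv_t$ with $\gamma_t>0$ is {\em stable} if one of the following holds.
\begin{itemize}
\item[(a)] For all $t$, we have $v_t=\nabla\Loss(\theta_t)$, $\gamma_t\le\gamma_0$, and $\Loss(\theta_{t+1})\le\Loss(\theta_t)-\gamma_t\|v_t\|^2/2$.
\item[(b)] For all $t$, we have $\gamma_t\le2/\lambda_{\max}$ and $\|v_t\|\le d^D\|\nabla\Loss(\theta_0)\|$.
\end{itemize}
\end{defi}

Condition (a) covers every constant or decreasing step size for which the descent inequality holds.
In (b), the value $2/\lambda_{\max}$ is the stability limit of the quadratic model, and the directions are arbitrary.
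It covers stochastic gradients and momentum, as long as the directions do not grow by more than a polynomial factor, which clipping guarantees.

\begin{cor}[Number of Steps]\label{cor:steps}
In the setting of Theorem~\ref{thm:far}, with probability $1-O(1/d)$, every stable run needs at least $\sqrt R$ steps to reach error $\varepsilon$.
\end{cor}

\begin{proof}
Write $g_0=\|\nabla\Loss(\theta_0)\|$.
From $\|y\|^2\le2n$ we get $\Loss(\theta_0)\le1$ and $g_0^2\le2\lambda_{\max}$.
In case (a), we have $\sum_t\gamma_t\|v_t\|^2\le2$, and in particular $\gamma_0\le2/g_0^2$.
By the Cauchy--Schwarz inequality, $T$ steps cover a distance of at most $2\sqrt T/g_0$.
In case (b), they cover at most $4Td^D/g_0$.
The distance must exceed $R/g_0$, and $R$ exceeds every fixed power of $d$.
\end{proof}

In particular, suppose that a stable run satisfies $\Loss(\theta_t)\le e^{-\mu t}\Loss(\theta_0)$ for all $t$.
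Taking $\varepsilon=e^{-c_0^2\tau}$ shows that $\mu\le e^{-c\tau}$.

\subsection{What residual layers gain}

We now combine the two bounds.
In both theorems the inputs are independent and uniform on the sphere, the labels are standard Gaussian, and $n\geq d$.
Each assertion holds with probability $1-O(1/d)$.
By \eqref{eq:g0}, the run in Theorem~\ref{thm:gd} is then stable in the sense of (b), so the upper and lower bounds refer to the same class of algorithms.

\begin{thm}[Trainable Capacity]\label{thm:capacity}
Let $\rho$ be constant.
\begin{itemize}
\item[(i)] If $\displaystyle n\le(\log d)^{-C}\frac{d^2}{1-\rho^2}$ and $\alpha=d^{21}$, then gradient descent with step size $1/\lambda_{\max}$ reaches every error $\varepsilon\le1/2$ within $Cd^4\log(1/\varepsilon)$ steps.
\item[(ii)] If $\displaystyle n\ge(\log d)^{3}\frac{d^2}{1-\rho^2}$, then for any given $\alpha\ge1$, every stable run needs at least $\exp(c(\log d)^{3/2})$ steps to reach error $1/2$.
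\end{itemize}
\end{thm}

\begin{proof}
In (i), Corollary~\ref{cor:law} applies because $1-\rho^2\ge1/L$.
For large $C$ it gives $\kappa\le ed^2$, and Theorem~\ref{thm:gd} gives the claim.
Part (ii) is Corollary~\ref{cor:steps} with $\varepsilon=1/2$.
\end{proof}

\begin{thm}[Exponential Separation]\label{thm:separation}
Let $(\log d)^{C_0+4}\le L\le d^{0.99}$ and $n=\lfloor Ld^2/(\log d)^{C_0}\rfloor$.
\begin{itemize}
\item[(i)] For either ResNet and $\alpha=d^C$, gradient descent with step size $1/\lambda_{\max}$ reaches every error $\varepsilon\le1/2$ within $d^C\log(1/\varepsilon)$ steps.
\item[(ii)] For the plain network of the same width and depth, and for any given $\alpha\ge1$, every stable run needs at least
\[
 \exp\Big(\frac{c\sqrt L}{(\log d)^{C_0/2}}\Big)\ \text{ steps for error } \tfrac12,
 \qquad
 \exp\Big(\frac{cL}{(\log d)^{C_0}}\Big)\ \text{ steps for error } e^{-L}.
\]
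\end{itemize}
\end{thm}

\begin{proof}
Part (i) follows from Corollary~\ref{cor:law}(ii) and Theorem~\ref{thm:gd}.
In (ii) we have $\tau=n/d^2$, which lies between $L/(2(\log d)^{C_0})$ and $L$.
Apply Corollary~\ref{cor:steps} with $\varepsilon=1/2$, and with $\varepsilon=e^{-c_0^2\tau}\ge e^{-L}$.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

We have determined how the singular values of the full training problem depend on the strength of the skip connections.
Up to logarithmic factors in the rate and polynomial factors in size, they fall by a constant factor with every $d^2/(1-\rho^2)$ indices.
A plain network is therefore well conditioned while the data could be absorbed by a single layer, and exponentially ill conditioned beyond that point, although its forward signal has norm $1+o(1)$ throughout and no gradient vanishes.
A ResNet remains polynomially conditioned until nearly all of its weights are in use.
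The same threshold separates polynomial from superpolynomial training time for stable gradient descent.

The proofs also identify what a skip connection does.
The rescaled gradients $\psi(x_i)$ have a well-conditioned Gram matrix for every $\rho$.
Giving $W_k$ a step size proportional to $(\beta_kG_{k+1})^{-2}$ would thus restore a polynomial condition number in a plain network as well.
These step sizes span a factor $\chi^{L-1}$.
Skip connections achieve the same balance with one step size.

Several questions remain.
We do not know whether a ResNet attains its full capacity at the output scale $\alpha=1$, where the activation patterns change during training.
Nor do we know whether a plain network can be rescued by steps that are exponentially larger than the stable ones.
At a constant error level, our bounds on the logarithm of the number of steps are of order $\sqrt\tau$ and $\tau$, up to logarithms, and they meet only at high accuracy.
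Finally, our use of rotation invariance would have to be replaced in order to treat convolutions or batch statistics.

\end{document}
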